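# Reflexivity and the existence of convergent iterative methods for nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in which Banach spaces a solvable nonexpansive fixed point problem can be solved by a convergent deterministic method that uses finitely many exact evaluations per step. We give an algorithm that converges strongly, with residual $o(1/N)$ after $N$ evaluations, whenever the bounded closed convex subsets of the domain have the fixed point property. In the other direction, every nonreflexive Banach space has an equivalent norm and a closed subspace on which every such method fails to converge, even weakly, to the unique fixed point of some affine nonexpansive mapping. Together with a fixed point theorem from a recent preprint, this shows that convergent methods exist under all equivalent norms exactly when the space is reflexive. For affine mappings on subspaces, the equivalence does not depend on that preprint. For common fixed points of two nonexpansive mappings, the corresponding condition is finite dimension. We apply these results to the system of general equilibrium problem, and we show that the failure also occurs on convex subsets of $c_0$ and $\ell_1$ with their usual norms.

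**KEYWORDS:** fixed point problem, common solution problem, equilibrium problem, strong convergence, reflexive Banach space

## 1 | INTRODUCTION

In what follows, $X$ is a real Banach space and $C\subseteq X$ is nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and $F(T)$ denotes its set of fixed points. We say that $C$ has the *hereditary fixed point property* (HFPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point.

Working in a Hilbert space, Saechou and Kangtunyakarn [1] introduced *the system of general equilibrium problem* (SGEP). It asks for $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
F(x^*,y)+\frac1r\langle y-x^*,\,x^*-y^*+\lambda Ay^*\rangle\ge0, & \forall y\in C,\\
Q(y^*,x)+\frac1r\langle x-y^*,\,y^*-x^*+\beta Bx^*\rangle\ge0, & \forall x\in C,
\end{cases}\tag{1}
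$$

where $F,Q$ are monotone bifunctions and $A,B$ are inverse strongly monotone. They look for a solution whose first component also solves two variational inequalities. Their iterates converge weakly, and the projections of the iterates onto the solution set converge strongly.

Their argument uses two reductions. The system (1) becomes the fixed point problem of one nonexpansive mapping, and the two variational inequalities are merged into one by the convex combination of [2]. This leaves two basic problems, both meaningful in any Banach space:

- **(P1)** Given a nonexpansive $T$ with $F(T)\ne\emptyset$, approximate a point of $F(T)$.
- **(P2)** Given nonexpansive $T_1,T_2$ with $F(T_1)\cap F(T_2)\ne\emptyset$, approximate a point of this intersection.

In 1953, Mann [3] introduced mean value iterations, and in 1967, Halpern [4] introduced the anchored iteration. For suitable parameters, both make the residual $\|x_n-Tx_n\|$ in (P1) tend to zero in every Banach space [5, 9]. The classical theorems on convergence of the iterates need much more. In 1979, Reich [6] proved weak convergence of Mann's iteration in uniformly convex spaces with Fréchet differentiable norm. Halpern's iteration converges strongly in uniformly smooth spaces, and under related differentiability assumptions [7, 8].

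Existence theory covers more spaces. In 1965, Kirk [10] proved that reflexive spaces with normal structure have the HFPP. So do weakly compact convex subsets of $c_0$ [11] and a renorming of $\ell_1$ [12]. In 2026, the preprint [13] obtained the HFPP for every reflexive space.

The familiar counterexamples to convergence concern particular schemes; see for instance [14, 15]. The result closest to ours is due to Fonf, Lin and Wojtaszczyk [16]. In 2001, they showed that every nonreflexive space has a closed subspace carrying a power bounded operator whose Cesàro means fail to converge strongly. This leaves open whether another scheme could succeed.

Two other lines of work are related. For a known injective linear operator on a separable space and noisy data, the existence of regularizing algorithms is governed by quasi-reflexivity [17]. Neumann [18] studied the computational content of nonexpansive fixed point theorems in uniformly convex spaces.

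We consider all deterministic schemes at once.

**Definition 1.** A *method on $C$* is a deterministic rule which, at step $n$, chooses a query $q_n\in C$ from the answers $Tq_1,\dots,Tq_{n-1}$, receives $Tq_n$, and then chooses an iterate $x_n\in X$. For (P2), the answer is $(T_1q_n,T_2q_n)$.

The rule may depend on $C$ and on the norm. Its memory is unlimited, and it need not be continuous or computable. A scheme with finitely many evaluations per iteration becomes a method by repeating its iterates. In particular, the explicit Mann, Halpern, viscosity, inertial and hybrid projection schemes are included, with arbitrary adaptive parameters.

Our positive result concerns the following algorithm. Fix triples $(\alpha_i,k_i,l_i)$ with $k_i,l_i\le i$ that run through all of $(\mathbb Q\cap[0,1])\times\mathbb N\times\mathbb N$.

**Algorithm 1.1.** Given $z_1\in C$, put $z_{i+1}=\alpha_iz_{k_i}+(1-\alpha_i)Tz_{l_i}$. Round $n$ has three parts.

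1. For $i\le n$, compute $\rho_n(i)=\max_{1\le k\le n}\|T^kz_i-z_i\|$.
2. For $j=1,\dots,n$, let $i_j$ be the least $i\le n$ such that
$$\rho_n(i)\le2^{-j}\quad\text{and, if } j\ge2,\quad\|z_i-z_{i_{j-1}}\|\le5\cdot2^{-j}.\tag{2}$$
Stop as soon as there is no such $i$. Let $v_n$ be the last point $z_{i_j}$ found, or $z_1$ if none was found.
3. Put $w_0=v_n$ and $w_k=\frac2{k+2}v_n+\frac k{k+2}Tw_{k-1}$, and return $x_n=w_{2^n}$.

We prove three theorems.

- Algorithm 1.1 solves (P1) with strong convergence whenever $C$ has the HFPP. The norm need not be smooth or strictly convex (Theorem 1).
- Every nonreflexive space has an equivalent norm and a closed subspace on which no method solves (P1), even weakly (Theorem 2). With [13], it follows that (P1) is solvable under all equivalent norms if and only if $X$ is reflexive (Corollary 1).
- Problem (P2) is solvable under all equivalent norms if and only if $X$ is finite dimensional. In an infinite dimensional Hilbert space, an arbitrarily small change of norm makes it unsolvable (Theorem 3).

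Sect. 2 contains the lemmas and Sect. 3 the main theorems. In Sect. 4 we return to the SGEP and to the merging of two problems into one. Sect. 5 gives three examples in sequence spaces.

## 2 | PRELIMINARIES

We write $d(x,S)$ for the distance from $x$ to a set $S$.

**Lemma 1.** (See [20, 21]) Every nonreflexive Banach space contains a basic sequence $\{e_k\}$ with $\inf_k\|e_k\|>0$ and $\sup_m\|e_1+\dots+e_m\|<\infty$.

The next statement is taken from a preprint. We use it only for the implication (a)⇒(b) of Corollary 1.

**Lemma 2.** (See [13]) In a real reflexive Banach space, every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.

The following estimate is essentially that of [9].

**Lemma 3.** Let $T:C\to C$ be nonexpansive, $u\in F(T)$ and $v\in C$. Put $w_0=v$ and $w_k=\frac2{k+2}v+\frac k{k+2}Tw_{k-1}$. Then

$$\|w_k-u\|\le\|v-u\|,\qquad\|w_k-Tw_k\|\le\frac{8\|v-u\|}{k+3}.$$

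*Proof.* The first inequality follows by induction. It gives $\|v-Tw_k\|\le D:=2\|v-u\|$. Put $\delta_k=\|w_{k+1}-w_k\|$. Then $\delta_0\le D/3$, and for $k\ge1$,

$$w_{k+1}-w_k=\frac{2(Tw_k-v)}{(k+2)(k+3)}+\frac k{k+2}(Tw_k-Tw_{k-1}).$$

Induction yields $\delta_k\le2D/(k+3)$. Hence $\|w_k-Tw_k\|\le\delta_k+\|w_{k+1}-Tw_k\|\le4D/(k+3)$. □

The next lemma is an instance of the asymptotic center technique; see [22].

**Lemma 4.** Let $K$ be a closed convex set with the HFPP, let $T:K\to K$ be nonexpansive, and let $x\in K$. If $\rho=\sup_k\|T^kx-x\|$ is finite, then $F(T)\ne\emptyset$ and

$$\tfrac12d(x,F(T))\le\rho\le2d(x,F(T)).$$

*Proof.* The set $\{y\in K:\limsup_k\|y-T^kx\|\le\rho\}$ contains $x$. It is closed, convex and $T$-invariant, and all its points are within $2\rho$ of $x$. It therefore contains a fixed point, which proves the first inequality. For the second, note that $\|T^kx-x\|\le2\|x-u\|$ for every $u\in F(T)$. □

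We next analyze the selection rule (2). Keeping the first candidate that has not yet been refuted is a standard idea in limiting recursion [23].

**Lemma 5.** Let $\{z_i\}$ be a sequence in $X$, and let $S$ be a nonempty closed subset of its closure. Let the numbers $\rho_n(i)$, $i\le n$, be nondecreasing in $n$. Suppose that $\rho(i)=\sup_n\rho_n(i)$ satisfies

$$\tfrac12d(z_i,S)\le\rho(i)\le2d(z_i,S).$$

Then the points $v_n$ selected by part 2 of Algorithm 1.1 converge strongly to a point of $S$.

*Proof.* Define $i_1^*,i_2^*,\dots$ by rule (2), with $\rho$ in place of $\rho_n$ and with no upper bound on $i$ or $j$.

These indices exist. For $j=1$, any $z_i$ within $1/4$ of $S$ qualifies. For $j\ge2$, we have $d(z_{i_{j-1}^*},S)\le4\cdot2^{-j}$. Choose $u\in S$ within $\frac92\cdot2^{-j}$ of $z_{i_{j-1}^*}$. Then any $z_i$ within $2^{-j-1}$ of $u$ qualifies.

By (2), the sequence $\{z_{i_j^*}\}$ converges to some $z\in S$, and $\|z-z_{i_j^*}\|\le5\cdot2^{-j}$.

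We claim that, for each $j$, round $n$ selects $i_1^*,\dots,i_j^*$ once $n$ is large. Assume this for $j-1$. For large $n$, the index $i_j^*$ passes the test (2). Each of the finitely many smaller indices either violates the distance condition or has $\rho(i)>2^{-j}$. In the latter case $\rho_n(i)>2^{-j}$ for large $n$. This proves the claim.

For such $n$, (2) gives $\|v_n-z_{i_j^*}\|\le5\cdot2^{-j}$, and so $\|v_n-z\|\le10\cdot2^{-j}$. □

We now prepare the renorming. Let $\{e_k\}$ be as in Lemma 1, and let $Y$ be its closed linear span. Write $x=\sum_kx(k)e_k$ for $x\in Y$. Since $\inf_k\|e_k\|>0$,

$$\lim_{k\to\infty}x(k)=0,\qquad\forall x\in Y.\tag{3}$$

Put $\Pi_mx=\sum_{k>m}x(k)e_k$ and $e_{(p,m]}=\sum_{p<k\le m}e_k$. There is $\kappa\ge1$ such that

$$\|\Pi_m\|\le\kappa,\qquad|x(k)|\le\kappa\|x\|,\qquad\|e_{(p,m]}\|\le\kappa\tag{4}$$

for all $x\in Y$, $k\ge1$ and $0\le p\le m$. Define

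$$\|x\|_w=\Big(\sum_k4^{-k}x(k)^2\Big)^{1/2}\le\sum_k2^{-k}|x(k)|\le\kappa\|x\|.$$

For $1\le p\le m$, define a linear operator on $Y$ by

$$L_{p,m}x=x(p)\big(e_p+4^{-p}e_{(p,m]}\big)+\Pi_mx.\tag{5}$$

Its fixed points are the $x$ with $x(k)=0$ for $k<p$ and $x(k)=4^{-p}x(p)$ for $p<k\le m$. The use of basis projections to build badly behaved operators comes from [16]. Here one norm has to serve all the operators (5), with a quantitative margin.

**Lemma 6.** There is an equivalent norm $\|\cdot\|_*$ on $X$, strictly convex on $Y$, such that

$$\|L_{p,m}x\|_*\le\|x\|_*-\|L_{p,m}x-x\|_w,\qquad\forall x\in Y,\ 1\le p\le m.\tag{6}$$

*Proof.* Consider a finite chain $x^0=x$, $x^i=L_{p_i,m_i}x^{i-1}$, $1\le i\le n$. We first prove that

$$\|x^n\|\le3\kappa^2\|x\|,\qquad\sum_{i=1}^n\|x^i-x^{i-1}\|_w\le8\kappa\|x\|.\tag{7}$$

We may delete the steps with $x^i=x^{i-1}$. The operators (5) do not increase $\sup_k|x(k)|$, so all coordinates along the chain are bounded by $\kappa\|x\|$.

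Let $\pi(y)$ be the least $k$ with $y(k)\ne0$, where $\pi(0)=\infty$. A step $y\mapsto L_{p,m}y\ne y$ is of one of two kinds.

- If $p=\pi(y)$, the step preserves $\pi(y)$ and $y(p)$, and only writes the value $4^{-p}y(p)$ on $(p,m]$.
- If $p\ne\pi(y)$, the step strictly increases $\pi$. This is clear for $p>\pi(y)$. For $p<\pi(y)$, we have $L_{p,m}y=\Pi_my\ne y$, so $m\ge\pi(y)$.

Coordinate $k$ can change only while $\pi\le k$. It changes at most $k$ times in steps of the second kind, and at most once for each value of $\pi$ in steps of the first kind. The sum in (7) is therefore at most

$$\sum_k2^{-k}\cdot2k\cdot2\kappa\|x\|=8\kappa\|x\|.$$

For the other bound, put $t_i=x^{i-1}(p_i)$, $M=\max_im_i$ and

$$J_i=\{k:\ \max_{l>i}m_l<k\le m_i\},$$

where an empty maximum is $0$. The intervals $J_i$ partition $\{1,\dots,M\}$, and $x^n$ agrees with $x^i$ on $J_i$. Thus

$$x^n=\Pi_Mx+\sum_{i:\,p_i\in J_i}t_ie_{p_i}+\sum_it_i4^{-p_i}\sum_{k\in J_i,\ k>p_i}e_k.\tag{8}$$

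If $t_i\ne0$, then $\pi(x^i)=p_i$. If also $p_i\in J_i$, then $x^n(p_i)\ne0$, which forces $p_i=\pi(x^n)$. So the first sum in (8) has at most one nonzero term.

Suppose that $i<i'$, $p_i=p_{i'}$ and $t_i,t_{i'}\ne0$. Then $\pi$ is constant from $x^i$ to $x^{i'}$, so step $i+1$ is of the first kind. Since it changes $x^i$, we have $m_{i+1}>m_i$, and hence $J_i=\emptyset$. The nonzero terms of the last sum in (8) therefore have distinct $p_i$. By (4),

$$\|x^n\|\le\kappa\|x\|+\kappa^2\|x\|\Big(1+\sum_{p\ge1}4^{-p}\Big)\le3\kappa^2\|x\|.$$

This proves (7).

Now put

$$\nu(x)=\sup\Big\{\|x^n\|+2\sum_{i=1}^n\|x^i-x^{i-1}\|_w\Big\},$$

where the supremum runs over all finite chains from $x$, including the empty one. This is a supremum of seminorms, and $\|x\|\le\nu(x)\le19\kappa^2\|x\|$. Chains that begin with $L_{p,m}$ show that

$$\nu(L_{p,m}x)+2\|L_{p,m}x-x\|_w\le\nu(x).$$

Hence $\|x\|_*=\nu(x)+\|x\|_w$ satisfies (6). It is strictly convex because $\|\cdot\|_w$ is, and $\|x\|\le\|x\|_*\le20\kappa^2\|x\|$. Finally,

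$$x\mapsto\inf_{y\in Y}\big(\|y\|_*+20\kappa^2\|x-y\|\big)$$

extends it to an equivalent norm on $X$. □

The last lemma adapts a known argument: a value that occurs infinitely often in a binary sequence cannot be identified in the limit; compare [24].

**Lemma 7.** Let $f\in X^*$ and let a class of problems on $C$ be given. Suppose that a procedure receives at step $n$ a query $q_n$ and a bit $s_n\in\{0,1\}$, and returns an answer. Suppose that, for all sequences $\{q_n\}$ and $\{s_n\}$, its answers are those of a problem in the class whose solution set $S$ is nonempty and satisfies

- $f\le1/4$ on $S$, if $s_n=0$ for all large $n$;
- $f\ge3/4$ on $S$, if $s_n=1$ for all large $n$.

Then no method converges weakly to a solution of every problem in the class.

*Proof.* Run a method against the procedure, starting with the bit $0$. Change the bit from $0$ to $1$ after an iterate with $f(x_n)<1/3$, and from $1$ to $0$ after an iterate with $f(x_n)>2/3$.

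If the bit changes infinitely often, then $\{f(x_n)\}$ diverges. If it is eventually $0$, then eventually $f(x_n)\ge1/3$, so a weak limit cannot belong to $S$. The remaining case is symmetric. □

## 3 | MAIN RESULTS

We begin with strong convergence, and then show that it cannot be extended to all norms on any nonreflexive space.

**Theorem 1.** Let $C$ be a nonempty closed convex subset of a Banach space, and suppose that $C$ has the HFPP. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1.1 converges strongly to a point of $F(T)$. The first $n$ rounds use at most $N_n=2^{n+2}$ evaluations of $T$, and

$$\|x_n-Tx_n\|\le\frac{32\,d(z_1,F(T))}{N_n},\qquad\lim_{n\to\infty}N_n\|x_n-Tx_n\|=0.$$

*Proof.* The proof has three steps.

**Step 1.** The closure $K$ of $\{z_i:i\ge1\}$ is convex and $T$-invariant.

By induction, each $z_i$ is a convex combination of $z_1$ and points $Tz_l$. Conversely, every rational convex combination of these points occurs among the $z_i$, by induction on the number of terms. So $K$ is their closed convex hull, and $T(K)\subseteq K$ by continuity.

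**Step 2.** The sequence $\{v_n\}$ converges strongly to some $z\in F(T)$.

All orbits of $T$ are bounded because $F(T)\ne\emptyset$. By Lemma 4, the set $S=F(T)\cap K$ is nonempty and the hypotheses of Lemma 5 hold. Hence $v_n\to z\in S$.

**Step 3.** The sequence $\{x_n\}$ has the stated properties.

Lemma 3 gives $\|x_n-z\|\le\|v_n-z\|\to0$ and

$$\|x_n-Tx_n\|\le8\cdot2^{-n}d(v_n,F(T))=\frac{32\,d(v_n,F(T))}{N_n}.$$

The distance on the right tends to zero. It is at most $d(z_1,F(T))$, since $\|z_i-u\|\le\|z_1-u\|$ for all $i$ and all $u\in F(T)$.

The points $T^kz_i$ with $i,k\le n$ require at most $n^2\le2^{n+1}$ evaluations, and these also produce $z_1,\dots,z_n$. Part 3 of the first $n$ rounds requires fewer than $2^{n+1}$ more. □

**Theorem 2.** Let $X$ be a nonreflexive Banach space. There are a closed subspace $Y$, an equivalent norm $\|\cdot\|_*$ on $X$ that is strictly convex on $Y$, and a constant $R$ with the following properties. Let $\mathcal T$ be the class of affine mappings $T:Y\to Y$ that have a fixed point $u_T$ and satisfy

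$$\|Tx-Ty\|_*<\|x-y\|_*,\qquad\forall x\ne y.$$

(i) For every method on $Y$, there is $T\in\mathcal T$ for which the iterates do not converge weakly to $u_T$.

(ii) For every method on $Y$, there is $T\in\mathcal T$ with $\|u_T\|_*\le R$ for which the iterates do not converge strongly to $u_T$.

*Proof.* Take $Y$ and $\|\cdot\|_*$ from Lemma 6. By the Hahn–Banach theorem, extend the functionals $x\mapsto x(k)$ to $X$, keeping the bound in (4). Put $\theta_p=p$ for part (i), and $\theta_p=1$ for part (ii).

Fix a method. We build $T$ while the method runs, in the manner of a resisting oracle [19]. The proof has five steps.

**Step 1.** Construction of a decreasing sequence of affine sets.

We shall choose integers $0=m_0<m_1<\cdots$, indices $p_n\le m_n$ called *pivots*, and real numbers $c_k$. The first pivot is $p_1=1$. Once the method has produced $x_n$, we put

$$p_{n+1}=\begin{cases}m_n+1,&\text{if }|x_n(p_n)-\theta_{p_n}|<\frac12,\\ p_n,&\text{otherwise.}\end{cases}\tag{9}$$

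We always put $c_p=0$ when $p$ is a pivot. Write

$$L_n=L_{p_n,m_n},\qquad G_n(x)=L_nx-x+\sum_{k\le m_n}c_ke_k.$$

The affine mapping $G_n$ takes values in $Y_n=\operatorname{span}\{e_1,\dots,e_{m_n}\}$. Its zero set $S_n$ is given by

$$x(k)=c_k\quad(k<p_n),\qquad x(k)=4^{-p_n}x(p_n)+c_k\quad(p_n<k\le m_n).\tag{10}$$

We have $S_{n+1}\subseteq S_n$. This is clear if the pivot is unchanged. Otherwise every $x\in S_{n+1}$ has $x(k)=c_k$ for all $k\le m_n$. In particular $x(p_n)=0$, and (10) holds.

We now make the choices at step $n$, after the method has named $q_n$. Put $p=p_n$ and $V_n=\operatorname{span}\{q_1,\dots,q_n\}$. The subspaces $F(L_{p,m})$ decrease with $m$, and their intersection is $\{0\}$ by (3). Since $V_n$ is finite dimensional, there is $m\ge\max\{p,m_{n-1}\}$ with

$$V_n\cap F(L_{p,m})=\{0\}.$$

Put $m_n=m+1$, and put $c_k=-4^{-p}\theta_p$ for every $k\le m$ for which $c_k$ is not yet defined. At most one point of $V_n$ satisfies the equations in (10) with $k\le m$. Choose

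$$c_{m+1}\in\{-4^{-p}\theta_p,\ -4^{-p}\theta_p+2^{-m-1}\}$$

so that this point, if it exists, violates the equation with $k=m+1$. We have arranged that

$$V_n\cap F(L_n)=\{0\},\qquad V_n\cap S_n=\emptyset.\tag{11}$$

**Step 2.** Construction of the answers.

Let $n\ge2$. By (11) at step $n-1$, the linear mapping

$$(s,h)\mapsto sG_{n-1}(0)+(L_{n-1}-I)h$$

is injective on $\mathbb R\times V_{n-1}$. Indeed, a zero with $s\ne0$ gives $h/s\in S_{n-1}$, and a zero with $s=0$ gives $h\in F(L_{n-1})$.

Hence there is a linear mapping $E_n:Y_{n-1}\to Y$ that sends $sG_{n-1}(0)+(L_{n-1}-I)h$ to $sG_n(0)+(L_n-I)h$ for all such $(s,h)$. In particular,

$$E_nG_{n-1}(x)=G_n(x),\qquad\forall x\in V_{n-1}.\tag{12}$$

Put $\omega_1=1/2$. For $n\ge2$, the space $Y_{n-1}$ is finite dimensional, so we can choose $0<\omega_n\le2^{-n}$ with

$$\omega_n\|E_ny\|_*\le\tfrac12\omega_{n-1}\|y\|_w,\qquad\forall y\in Y_{n-1}.\tag{13}$$

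Put $H_1=G_1$, and $H_n=G_n-E_nG_{n-1}$ for $n\ge2$. We answer the query $q_n$ by

$$q_n+\sum_{i=1}^n\omega_iH_i(q_n).\tag{14}$$

The method then produces $x_n$, rule (9) determines $p_{n+1}$, and the construction continues.

**Step 3.** The intersection $\bigcap_nS_n$ consists of one point $u$.

If $k$ is not a pivot and $p$ is the last pivot before $k$, then

$$c_k=-4^{-p}\theta_p+\xi_k,\qquad\xi_k\in\{0,2^{-k}\}.$$

Put $\xi_k=0$ at the pivots. Since $\sum_pp4^{-p}<1$, (4) gives

$$\Big\|\sum_{k\le m}c_ke_k\Big\|\le2\kappa,\qquad\forall m.\tag{15}$$

*Case A: $p_n=p$ for all large $n$.* A point $x$ lies in every $S_n$ exactly when $x(k)=c_k$ for $k<p$ and

$$x(k)=4^{-p}(x(p)-\theta_p)+\xi_k,\qquad\forall k>p.$$

By (3), this forces $x(p)=\theta_p$. The unique such point is

$$u=\sum_{k<p}c_ke_k+\theta_pe_p+\sum_{k>p}\xi_ke_k.$$

*Case B: $p_n\to\infty$.* Now $x$ lies in every $S_n$ exactly when $x(k)=c_k$ for all $k$. Let $r_1<r_2<\cdots$ be the distinct pivots. The unique such point is

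$$u=-\sum_j4^{-r_j}\theta_{r_j}e_{(r_j,\,r_{j+1}-1]}+\sum_k\xi_ke_k,$$

where both series converge absolutely by (4).

When $\theta_p\equiv1$, both cases give $\|u\|\le4\kappa$. Thus $\|u\|_*\le R:=80\kappa^3$ in part (ii).

**Step 4.** The answers are the values of a mapping $T\in\mathcal T$ with fixed point $u$.

Define

$$Tx=x+\sum_{n=1}^\infty\omega_nH_n(x).$$

By (6) and (15), the sequence $\{G_n(x)\}$ is bounded for each $x$. With (13), this shows that the series converges absolutely. The mapping $T$ is affine, and $Tu=u$ because $G_n(u)=0$ for all $n$.

If $i>n$, then $q_n\in V_{i-1}$, so $H_i(q_n)=0$ by (12). Therefore $Tq_n$ equals the answer (14), and $\{x_n\}$ is the sequence that the method produces for $T$.

For $x,y\in Y$, put $h=x-y$ and $d_n=L_nh-h\in Y_n$. Then

$$Tx-Ty=\Big(1-\sum_n\omega_n\Big)h+\sum_n\omega_nL_nh-\sum_{n\ge2}\omega_nE_nd_{n-1}.$$

Since $\sum_n\omega_n\le1$, (6) and (13) give

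$$\|Tx-Ty\|_*\le\|h\|_*-\frac12\sum_n\omega_n\|d_n\|_w.$$

If every $d_n$ vanishes, then $u+h\in\bigcap_nS_n$, and $h=0$ by Step 3. Hence $T\in\mathcal T$.

**Step 5.** The method fails for $T$.

In Case A, $u(p)=\theta_p$, and (9) shows that $|x_n(p)-u(p)|\ge1/2$ for all large $n$. So $\{x_n\}$ does not converge weakly to $u$.

In Case B, there are infinitely many $n$ with $x_n(p_n)>\theta_{p_n}-1/2$. In part (i), this gives $\kappa\|x_n\|>p_n-1/2$. The sequence is then unbounded and has no weak limit. In part (ii), we use $u(p_n)=c_{p_n}=0$ to get $\kappa\|x_n-u\|>1/2$ for infinitely many $n$. □

**Corollary 1.** For a Banach space $X$, the following are equivalent.

(a) $X$ is reflexive.

(b) For every equivalent norm and every nonempty closed convex $C\subseteq X$, some method converges strongly to a fixed point of each nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$.

(c) For every equivalent norm and every closed subspace $Y$, some method converges weakly to the fixed point of each affine nonexpansive $T:Y\to Y$ that has exactly one fixed point.

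The implication (a)⇒(b) uses Lemma 2. The equivalence of (a) and (c) does not.

*Proof.* Lemma 2 and Theorem 1 give (a)⇒(b). The implication (b)⇒(c) is immediate, and Theorem 2 gives (c)⇒(a).

For a direct proof of (a)⇒(c), write $Tx=u+L(x-u)$, where $\|L\|\le1$ and $F(L)=\{0\}$. By the mean ergodic theorem in reflexive spaces [25], the Cesàro means of $T^k0=u-L^ku$ converge strongly to $u$. □

For two mappings, reflexivity is no longer enough.

**Theorem 3.** Let $X$ be a Banach space.

(i) If $X$ is finite dimensional, then on every nonempty closed convex $C\subseteq X$ some method converges strongly to a solution of each instance of (P2).

(ii) If $X$ is infinite dimensional, there is an equivalent norm $\|\cdot\|_*$ for which no method on $X$ converges weakly to a solution of each instance of (P2). If $X$ is a Hilbert space and $\varepsilon>0$, we may require $\|x\|\le\|x\|_*\le(1+\varepsilon)\|x\|$.

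*Proof.* (i) Let $\{z_i\}$ be dense in $C$, and put $S=F(T_1)\cap F(T_2)$. The function $g(x)=\max_{j=1,2}\|x-T_jx\|$ is continuous, and $g(x)\le2d(x,S)$. The closed sets

$$K_n=\{y\in C:\ 2\|y-z_k\|\ge g(z_k)\ \text{ for all }k\le n\}$$

decrease and contain $S$, and $K_n$ is determined by $n$ queries. By density and continuity, $\bigcap_nK_n=S$. By compactness of closed balls, $\rho_n(i)=d(z_i,K_n)$ increases to $d(z_i,S)$. Lemma 5 now gives the method.

(ii) Let $e$ be a unit vector and let $P$ be a bounded projection with kernel $\mathbb Re$, orthogonal in the Hilbert case. Put $Z=P(X)$, fix $\varepsilon>0$, and define

$$\|x\|_*=\max\{\|x\|,\ (1+\varepsilon)\|Px\|\}.$$

For a function $\phi:Z\to\mathbb R$ that is $\varepsilon$-Lipschitz in the original norm, put

$$T_1x=Px,\qquad T_2x=Px+\phi(Px)e.$$

Both mappings satisfy $\|T_jx-T_jy\|_*\le(1+\varepsilon)\|P(x-y)\|\le\|x-y\|_*$. Their common fixed points are the zeros of $\phi$ in $Z$.

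We construct a procedure for Lemma 7. A *cloud* is an infinite sequence of closed balls in $Z$ with a common radius $\delta>0$, whose centers are at least $3\delta$ apart. The union of a cloud is closed. By Riesz's lemma, every ball of radius $\delta$ in $Z$ contains a cloud with radius $\delta/12$.

Choose $f\in X^*$ that is nonzero on $Z$. Start with a cloud labelled $0$ in $\{f\le1/4\}$ and a cloud labelled $1$ in $\{f\ge3/4\}$. At step $n$, do the following.

1. Replace cloud $s_n$ by a cloud inside its first ball, with one twelfth of the radius.
2. From each cloud, delete the first ball and any ball containing $Pq_n$.

Let $D_n$ be the union of all remaining balls. Define

$$\phi(z)=\varepsilon\sum_{n=1}^\infty2^{-n}\min\big\{1,\ d\big(z,\ D_n\cup\{Pq_1,\dots,Pq_{n-1}\}\big)\big\}.$$

This function is $\varepsilon$-Lipschitz. Only the first $n$ terms contribute to $\phi(Pq_n)$, so the answer to $q_n$ is determined at step $n$.

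If $n$ is the first index at which a point $z$ occurs as $Pq_n$, then the $n$th term is positive at $z$. It follows that the zero set of $\phi$ is $\bigcap_nD_n$.

If a cloud is replaced infinitely often, its unions are nested nonempty closed sets with diameters tending to zero. It then contributes exactly one point to $\bigcap_nD_n$. If it is replaced only finitely often, each of its balls is eventually deleted, and it contributes nothing. At least one bit occurs infinitely often, so the hypotheses of Lemma 7 hold. □

## 4 | APPLICATION

### 4.1 | The system of general equilibrium problem in Banach spaces

Let $M_1,M_2$ be $m$-accretive operators in $X$ with domains in $C$. Their resolvents $J_i=(I+rM_i)^{-1}:X\to C$ are nonexpansive. Let $A,B:C\to X$ be such that $I-\lambda A$ and $I-\beta B$ are nonexpansive, where $r,\lambda,\beta>0$. Consider the system

$$
\begin{cases}
0\in rM_1x^*+x^*-y^*+\lambda Ay^*,\\
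0\in rM_2y^*+y^*-x^*+\beta Bx^*.
\end{cases}\tag{16}
$$

In a Hilbert space, the resolvent of a bifunction satisfying the conditions of [1] is the resolvent of a maximal monotone operator [26]. So (16) contains (1) under the assumptions of [1].

**Theorem 4.** (i) Suppose that $C$ has the HFPP and that (16) has a solution. Apply Algorithm 1.1 to

$$T=J_1(I-\lambda A)J_2(I-\beta B),$$

and put $y_n=J_2(I-\beta B)x_n$. Then $(x_n,y_n)$ converges strongly to a solution of (16).

(ii) Every nonreflexive Banach space has a closed subspace $Y$ with an equivalent norm for which the following holds. No deterministic scheme using finitely many evaluations of $A,B,J_1,J_2$ per step converges weakly to a solution of every solvable system (16) in $Y$.

*Proof.* (i) A pair solves (16) exactly when $x^*\in F(T)$ and $y^*=J_2(I-\beta B)x^*$. Apply Theorem 1 and the continuity of $J_2(I-\beta B)$.

(ii) Take $Y$ and $\mathcal T$ from Theorem 2. For $T\in\mathcal T$, put $C=Y$, $M_1=M_2=B=0$ and $A=(I-T)/\lambda$. The only solution of (16) is $(u_T,u_T)$. An evaluation of $A$ is an evaluation of $T$, and the other data do not depend on $T$. A convergent scheme would therefore contradict Theorem 2(i). □

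### 4.2 | Merging two problems into one

In a strictly convex space, two nonexpansive mappings with a common fixed point satisfy

$$F(aT_1+(1-a)T_2)=F(T_1)\cap F(T_2),\qquad0<a<1;$$

see [27]. The identity for variational inequalities in [2], on which [1] relies, plays the same role. The next result shows that, for some norms arbitrarily close to a Hilbert norm, no construction based on finitely many evaluations can replace it.

**Corollary 2.** Let $X$ be an infinite dimensional Hilbert space with the norm $\|\cdot\|_*$ of Theorem 3(ii), where $0<\varepsilon<\sqrt2-1$. No deterministic rule assigns to every instance $(T_1,T_2)$ of (P2) on $X$ a nonexpansive $T:X\to X$ such that

$$\emptyset\ne F(T)\subseteq F(T_1)\cap F(T_2)$$

and each value of $T$ is obtained from finitely many evaluations of $T_1$ and $T_2$.

*Proof.* A nonempty bounded closed convex subset $D$ of a Hilbert space contains a point within $\operatorname{diam}(D)/\sqrt2$ of every point of $D$; see [22]. Since $1+\varepsilon<\sqrt2$, the space $(X,\|\cdot\|_*)$ has normal structure, and so it has the HFPP by [10]. If the rule existed, Algorithm 1.1 applied to $T$ would solve (P2) by Theorem 1. This contradicts Theorem 3(ii). □

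## 5 | EXAMPLES

The first two examples show that, in $c_0$ and $\ell_1$, the failure occurs on bounded sets and for the usual norms.

**Example 1.** Write the points of $c_0$ as $x=(t,a_1,b_1,a_2,b_2,\dots)$, and let $C$ consist of those with all coordinates in $[0,1]$. Put $a_0=t$ and $b_0=1-t$. For nonincreasing sequences $\{\mu_k\},\{\nu_k\}$ in $(0,1]$, let $T$ keep $t$ and make the simultaneous replacements

$$a_k\mapsto\min\{a_{k-1},\mu_k\},\qquad b_k\mapsto\min\{b_{k-1},\nu_k\}.$$

Then $T:C\to C$ is nonexpansive. Its fixed points are given by $a_k=\min\{t,\mu_k\}$ and $b_k=\min\{1-t,\nu_k\}$, for those $t$ for which both sequences tend to zero.

Start with $\mu_k=\nu_k=1$, and answer each query using the current sequences. If $s_n=0$, then halve $\nu_k$ for all $k\ge N$. Here $N$ exceeds all earlier choices, and it is so large that every query made so far has $b_{k-1}\le\nu_k/2$ for $k\ge N$. Such an $N$ exists because the current sequence $\{\nu_k\}$ is eventually a positive constant. If $s_n=1$, treat $\{\mu_k\}$ in the same way.

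No earlier answer changes, and each entry is modified only finitely often. Consider the limiting mapping.

- If $s_n$ is eventually $0$, then $\nu_k\to0$ and $\inf_k\mu_k>0$. There is exactly one fixed point, and it has $t=0$.
- If $s_n$ is eventually $1$, there is exactly one fixed point, and it has $t=1$.
- Otherwise, every $t\in[0,1]$ gives a fixed point.

By Lemma 7 with $f(x)=t$, no method on $C$ solves (P1), even weakly.

**Example 2.** Arrange the coordinates of $\ell_1$ in infinite rows, labelled by $(s,i)\in\{0,1\}\times\mathbb N$. Let $C$ consist of the nonnegative $x$ for which there is $t\in[0,1]$ such that each row $(1,i)$ has sum $2^{-i}t$ and each row $(0,i)$ has sum $2^{-i}(1-t)$. This set is bounded, closed and convex. The number $t$ equals $f(x)$, where $f$ is the sum over all rows $(1,i)$.

Give every position a nonnegative *capacity*. On a row with entries $x(k)$ and capacities $\gamma_k$, define

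$$(Tx)(k)=\min\{x(k),\gamma_k\}+(x(k-1)-\gamma_{k-1})^+,$$

where the last term is absent for $k=1$. The functions $\min\{\cdot,\gamma\}$ and $(\cdot-\gamma)^+$ are nondecreasing and add up to the identity. Hence $T$ preserves row sums and is nonexpansive. A point of $C$ is fixed exactly when no entry exceeds its capacity.

Start with all capacities zero. At step $n$, before answering, do the following.

1. In each row $(s,i)$, choose a position beyond all positions chosen earlier in that row, such that the entries of $q_n$ from there on have sum at most $2^{-i-n-2}$. Add these entries to the corresponding capacities.
2. *Open* the first unopened row of the form $(s_n,i)$, by adding $1$ to the capacity at its chosen position.

Capacities change only at positions where all earlier queries are already within capacity, so earlier answers remain valid. Each capacity changes only finitely often. A row $(s,i)$ that is never opened has total capacity at most $2^{-i}/4$.

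If the bit $0$ occurs infinitely often, there is a fixed point with $t=0$. If the bit $1$ occurs infinitely often, there is one with $t=1$. If $s_n$ is eventually $0$, some row $(1,i)$ is never opened, and all fixed points have $t\le1/4$. If $s_n$ is eventually $1$, they all have $t\ge3/4$.

By Lemma 7, no method on $C$ solves (P1), even weakly.

*Remark 1.* Examples 1 and 2 carry over to every space that contains a linearly isometric copy of $c_0$ or $\ell_1$. These include $C[0,1]$, $L^1[0,1]$ and $\ell_\infty$ with their usual norms.

**Example 3.** Lin [12] proved that $\ell_1$ has the HFPP under the equivalent norm

$$\|x\|_*=\sup_{m\ge1}\frac{8^m}{1+8^m}\sum_{k\ge m}|x(k)|.$$

For this norm, Theorem 1 solves (P1) with strong convergence on every nonempty closed convex set. So the change of norm in Theorem 2 cannot be omitted.

**Conclusion**

1. Theorem 1 turns the HFPP into a strongly convergent method. The method includes a search, and its rate concerns the residual, not the distance to a solution.
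2. Under all equivalent norms, deterministic methods solve (P1) exactly in reflexive spaces, where sufficiency for nonlinear mappings relies on [13]. They solve (P2) under all equivalent norms exactly in finite dimensional spaces. In both cases, weak and strong convergence give the same class of spaces.
3. We have not characterized the individual norms for which (P1) is solvable, and our negative results do not cover randomized methods.
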